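\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\OK}{\mathcal O\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\hN}{\hat{\mathcal N}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\sT}{\mathsf T}
\newcommand{\sH}{\mathsf H}
\newcommand{\sN}{\mathsf N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Cov}{Cov}

\title[Exact minimax rates for the ARMA subspace method]
{Exact minimax rates for subspace estimation of one dimensional ARMA models:
a cepstral nuclear norm approach}
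\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Subspace methods for an ARMA process of order $p$ start by estimating the
$t\times t$ matrix $\OK$ that maps past values to predicted future values.
Chr\'etien, Wei and Al-sarray gave a Frobenius norm error bound for a nuclear norm
penalized estimator of this matrix. We determine the exact minimax rate. For $n$
Gaussian observations, a spectral density of bounded dynamic range and all
$2\le p\le t\le n/2$, the optimal squared error is of order
$p\min\{1,(t/n)\log(et/p)\}$. No stability margin is assumed and there is no
truncation bias. Outside the regime where the zero estimator is optimal, the rate
is attained by a convex program that needs no knowledge of the model. We also find
the exact rate in operator norm and give a guarantee for order selection.
\end{abstract}

\maketitle

{\bf Keywords:} ARMA models, Subspace methods, Nuclear norm, Cepstrum, Minimax rates.

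\section{Introduction}

A Gaussian ARMA process of order at most $p$ is a stationary solution of
\begin{equation}\label{arma}
x_k=\sum_{i=1}^p a_ix_{k-i}+\sum_{j=1}^p b_je_{k-j}+e_k,
\end{equation}
where the $e_k$ are independent $N(0,\sigma_e^2)$ variables. We assume that the
model is causal and invertible and that $x_0,\dots,x_{n-1}$ are observed. Two tasks
arise:
\begin{enumerate}
\item finding the order of the model;
\item estimating its dynamics.
\end{enumerate}
Maximum likelihood leads to a nonconvex problem. Subspace methods \cite{Bauer} avoid
it by estimating a $t\times t$ prediction matrix $\OK$ whose rank is the order.
Following the use of the nuclear norm in \cite{FPST}, Chr\'etien, Wei and Al-sarray
\cite{CWA} proposed a nuclear norm penalized regression of the future on the past.
Their main theorem bounds the Frobenius error by $2\eta/\Lambda$, where $\eta$
dominates the norm of the whole noise matrix and $\Lambda$ is a restricted singular
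value of the matrix of past values. For fixed $t$, $\eta$ is at least of order
$\sqrt n$ and $\Lambda$ is at most of that order. The bound therefore does not tend
to zero.

Later work gave bounds that decrease with $n$. For the unpenalized regression,
Tsiamis and Pappas \cite{TP} obtained an operator norm error of order $t/\sqrt n$,
up to logarithms, plus a bias caused by truncating the Kalman filter to $t$ lags.
Their result also covers vector valued and marginally stable systems. He et al.\
\cite{He} treat a wider family of subspace algorithms and assume that the horizon is
long enough for this bias to be negligible. For the related problem in which a white
input is observed, Hankel nuclear norm penalties are analysed in \cite{SOF,DM}; the
Frobenius bound in \cite{DM} is of order $t\sqrt{p\log t/n}$. With an observed input,
a known order and no process noise, Lee \cite{Lee} reaches $\sqrt{pt\log t/n}$ plus
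a truncation term. For a fully observed low rank vector autoregression in dimension
$t$, Negahban and Wainwright \cite{NW} obtain $\sqrt{pt/n}$. To our knowledge, the
optimal rate for $\OK$ has not been determined.

The aim of this note is to determine it. If the ratio $\kappa$ of the maximum to the
minimum of the spectral density is bounded, the minimax errors in Frobenius and
operator norm are of order
\[
\sqrt p\,\min\Big\{1,\sqrt{\frac tn\log\frac{et}p}\Big\}
\qquad\text{and}\qquad
\min\Big\{1,\sqrt{\frac{t\log (et)}n}+\frac{pt}n\Big\}.
\]
This holds however close the poles and zeros are to the unit circle. The estimator
of \cite{CWA}, suitably tuned, attains the first rate up to its truncation bias once
$n$ exceeds a multiple of $t\log t$. To remove the bias, we replace its two data
matrices by matrices built from the empirical cepstrum. In a natural weighted norm,
the constants of the resulting bounds are absolute as soon as $n$ exceeds multiples
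of $pt\log^6(e\kappa)$ and $t\log(et)$.

Several ingredients are borrowed. Cepstral modelling and prediction by factorizing an
estimated spectrum are classical \cite{Bloomfield,Bhansali,BEL}, as is tapering when
roots are near the circle \cite{Dahlhaus}. Our penalty is the sorted $\ell_1$ penalty
of \cite{SLOPE,SC} applied to singular values. Bounding a random Toeplitz matrix
through its symbol is done in \cite{Meckes,SOF,Lee}. Dependence between frequencies
is handled by an inequality of Chen, Dafnis and Paouris \cite{CDP}.

\section{The subspace method}

\subsection{The state space model}
Equation \eqref{arma} is equivalent to
\[
s_{k+1}=As_k+Ke_k,\qquad x_k=Bs_k+e_k,
\]
where $s_k\in\R^p$ and both $A$ and $\bar A=A-KB$ have spectral radius less than one.
The transfer function and the spectral density are
\[
\psi(z)=1+zB(I-zA)^{-1}K=\frac{\det(I-z\bar A)}{\det(I-zA)},
\qquad f(\omega)=\sigma_e^2|\psi(e^{\ii\omega})|^2 .
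\]
Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$. We denote by
$\cP(p,\kappa)$ the set of these stationary models with $f_{\max}/f_{\min}\le\kappa$.
This imposes no stability margin. For example, the ratio stays bounded for
$\psi(z)=(1-(1-2\gamma)z)/(1-(1-\gamma)z)$ as $\gamma\to0$.

\subsection{Prediction with Hankel and Toeplitz matrices}
Fix a horizon $t$ with $1\le p\le t\le n/2$. To a power series $a=\sum_{k\ge0}a_kz^k$
we associate the lower triangular matrix, with $t\times t$ blocks,
\[
\sT(a)=(a_{i-j})_{0\le i,j<2t}=\begin{pmatrix}\sN(a)&0\\ \sH(a)&\sN(a)\end{pmatrix}.
\]
Then $\sT(ab)=\sT(a)\sT(b)$ and $\|\sT(a)\|\le\sup_{|z|<1}|a(z)|$, where $\|\cdot\|$
is the operator norm. As in \cite{CWA}, put
\[
\mathcal O=\begin{pmatrix}B\\ \vdots\\ BA^{t-1}\end{pmatrix},\qquad
\mathcal K=[\bar A^{t-1}K,\dots,\bar AK,K],\qquad \cN=\sN(\psi).
\]
With $\mathbf x_k=(x_k,\dots,x_{k+t-1})^\top$ and $\mathbf e_k$ defined likewise,
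the state equations give
\begin{equation}\label{pred}
\mathbf x_t=\mathcal Os_t+\cN\mathbf e_t,\qquad s_t=\mathcal K\mathbf x_0+\bar A^ts_0 .
\end{equation}
If the recursion is run from $s_0=0$, then $\sT(\psi)$ maps
$(\mathbf e_0,\mathbf e_t)$ to $(\mathbf x_0,\mathbf x_t)$. Comparison with
\eqref{pred} yields the exact identity
\begin{equation}\label{ident}
\sH(\psi)=\OK\,\cN .
\end{equation}
Up to the order of its columns, $\sH(\psi)$ is the Hankel matrix of $\psi$. Hence
$\rank\OK$ is the minimal order of the model. Since $\cN^{-1}=\sN(1/\psi)$, we also
have
\begin{equation}\label{cond}
\|\cN\|\,\|\cN^{-1}\|\le\sqrt\kappa,\qquad \|\OK\|\le\sqrt\kappa .
\end{equation}

\section{The estimation problem}

Fix a failure probability $\delta\in(0,1)$ and set
\[
v=\frac tn,\qquad \eps_j=\sqrt{\frac tn\log\frac{et}{j\delta}}\quad(1\le j\le t).
\]
Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

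\subsection{Penalized least squares}
Let $N=n-2t+1$, $X_{past}=[\mathbf x_0,\dots,\mathbf x_{N-1}]$ and
$X_{future}=[\mathbf x_t,\dots,\mathbf x_{t+N-1}]$. The estimator of \cite{CWA} is a
solution $\hat L_{LS}$ of
\begin{equation}\label{LS}
\min_{L\in\R^{t\times t}}\ \tfrac12\|X_{future}-LX_{past}\|_F^2+\lambda\|L\|_* .
\end{equation}
It neglects the term $\bar A^ts_0$ in \eqref{pred}, and this creates a bias. For
$x_k=e_k+\frac12e_{k-t}$ we have $\OK=\frac12I$, whereas $\hat L_{LS}\to\frac25I$ as
$n\to\infty$ with $\lambda=o(n)$. Identity \eqref{ident} has no such term, so we use
it instead.

\subsection{Estimating the cepstrum}
For an integrable real function $g$ on $[0,\pi]$ and $|z|<1$, let
\[
\cC[g](z)=\sum_{k\ge1}z^k\,\frac1\pi\int_0^\pi g(\omega)\cos(k\omega)\,d\omega .
\]
Constants are mapped to zero. Since $\psi(0)=1$ and $\psi$ has no zero or pole in the
closed disc, $\psi=\exp\cC[\log f]$.

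Let $w(s)=\exp(-1/(s(1-s)))$ on $(0,1)$ and $w=0$ elsewhere. Take $w_k$ proportional
to $w((k+\frac12)/n)$, with $\sum_{k=0}^{n-1}w_k^2=2$. For $0\le j<n$, let
$I_j=[\pi j/n,\pi(j+1)/n)$, let $\omega_j$ be the midpoint of $I_j$, and put
\[
y_j=\sum_{k=0}^{n-1}w_kx_k\cos\big((k+\tfrac12)\omega_j\big).
\]
Let $\hat g$ be the step function equal to $\log y_j^2$ on $I_j$, and define
\[
\hat\psi=\exp\cC[\hat g],\qquad \hN=\sN(\hat\psi),\qquad Y=\hN^{-1}\sH(\hat\psi).
\]

\subsection{Sorted nuclear norm penalization}
For an absolute constant $C_0$, set
\[
\lambda_j=C_0\min\{1,\eps_j\},\qquad J(M)=\sum_{j=1}^t\lambda_j\sigma_j(M).
\]
The weights are nonincreasing, so $J$ is a norm. Our estimator $\hat L$ is the
solution of the convex program
\begin{equation}\label{est}
\min_{L\in\R^{t\times t}}\ \tfrac12\big\|\hN^{-1}\big(\sH(\hat\psi)-L\hN\big)\big\|_F^2
+J\big(\hN^{-1}L\hN\big).
\end{equation}
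Thus $\hN^{-1}\hat L\hN$ is obtained by applying the proximal map of \cite{SLOPE} to
the singular values of $Y$. We estimate the order by
$\hat p=\#\{j:\sigma_j(Y)>\lambda_1\}$. Neither $\hat L$ nor $\hat p$ uses $p$,
$\kappa$ or $\sigma_e$.

\section{Main results}

Throughout, $C$ and $c$ are positive absolute constants which may change from line to
line. Put
\[
\ell=\log(e\kappa),\qquad \beta=\ell^3\,\frac{pt}n\log\frac e\delta,\qquad
\cE=\cN^{-1}(\hat L-\OK)\,\cN .
\]
By \eqref{cond}, the norms of $\cE$ and of $\hat L-\OK$ differ by a factor of at most
$\sqrt\kappa$. The quantity $\frac12\|\cE\|_F^2$ is the Kullback--Leibler divergence
incurred by replacing $\OK$ with $\hat L$ in the law of $(\mathbf x_0,\mathbf x_t)$
started from $s_0=0$.

\begin{theo}\label{main}
For a suitable absolute constant $C_0$ and every model in $\cP(p,\kappa)$, each of
the following holds with probability at least $1-\delta$.
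\begin{enumerate}
\item[(i)] If $\kappa\eps_p^2\le c$, then
\[
\|\hat L-\OK\|_F\le C\kappa^6\sqrt{\frac{pt}n\log\frac{et}{p\delta}} .
\]
\item[(ii)] If $\eps_1\le c$ and $\beta\le1$, then
\[
\|\cE\|_F\le C(\sqrt p\,\eps_p+\beta),\qquad \|\cE\|\le C(\eps_1+\beta).
\]
In particular, $\|\cE\|_F\le C\sqrt p\,\eps_p$ if also $n\ge\ell^6pt\log(e/\delta)$.
\item[(iii)] Let $r=\rank\OK$. If $\beta\le\eps_1\le c$, then $\hat p\le r$. Equality
holds if $r=0$ or if $\sigma_r(\cN^{-1}\OK\,\cN)\ge C\eps_1$.
\end{enumerate}
\end{theo}

If $A$ and $\bar A$ have spectral radius at most $1-\gamma$, then
$\log\kappa\le4p\log(2/\gamma)$. So even when $\kappa$ is large, the bounds and sample
sizes in (ii) are only polylogarithmic in $1/\gamma$. The next theorem shows that the
dependence on $p$, $t$ and $n$ in (i) and (ii) is optimal.

\begin{theo}\label{lower}
Let $2\le p\le t\le n/2$ and let $\tilde L$ be any estimator. For each of the
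inequalities
\begin{align}
\|\tilde L-\OK\|_F&\ge c\sqrt p\,\min\Big\{1,\sqrt{\frac tn\log\frac{et}p}\Big\},
\label{lowF}\\
\|\tilde L-\OK\|&\ge c\min\Big\{1,\sqrt{\frac{t\log(et)}n}+\frac{pt}n\Big\},
\label{lowop}
\end{align}
there is a model in $\cP(p,2)$ under which it holds with probability at least $1/3$.
\end{theo}

Define the minimax error as the infimum of the numbers $R$ for which some estimator
has error at most $R$ with probability at least $3/4$ under every model in the class.

\begin{coro}\label{minimax}
For $\kappa\ge2$ and all $2\le p\le t\le n/2$, the minimax errors over
$\cP(p,\kappa)$ in Frobenius and operator norm equal the right hand sides of
\eqref{lowF} and \eqref{lowop}, up to factors depending only on $\kappa$.
\end{coro}

\begin{proof}
The lower bounds are Theorem \ref{lower}. For the upper bounds, use Theorem
\ref{main}(i) and (ii) with $\delta=1/4$. If the relevant hypothesis fails, the
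corresponding minimum is bounded below in terms of $\kappa$, and the zero estimator
suffices by \eqref{cond}.
\end{proof}

The same tools give a bound for the original estimator.

\begin{theo}\label{thLS}
Let $\lambda=C_1N\sqrt\kappa\,f_{\max}\,\eps_p$ in \eqref{LS}, for a suitable absolute
constant $C_1$. If the model is in $\cP(p,\kappa)$ and $\kappa\eps_1\le c$, then with
probability at least $1-\delta$,
\[
\|\hat L_{LS}-\OK\|_F\le C\kappa^{3/2}\sqrt{\frac{pt}n\log\frac{et}{p\delta}}
+\Big(\frac{\E|\mathcal O\bar A^ts_0|^2}{f_{\min}}\Big)^{1/2}.
\]
\end{theo}

We first state three lemmas, which are proved in the Appendix. The theorems are proved
in Sections \ref{pfmain}--\ref{pfLS}.

\subsection{Some notations}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{S_r}$ for the Schatten
$r$-norm. On a circle, or on $[0,\pi]$, $\mu$ is the uniform probability measure and
$\|\cdot\|_r$ is the norm of $L^r(\mu)$.

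Let $\rho=e^{-1/t}$. For a bounded function $a$ on the circle $|z|=\rho$ or $|z|=1$,
put $a_k=\int a(z)z^{-k}d\mu$ for $k\in\mathbb Z$, and
$\sT(a)=(a_{i-j})_{0\le i,j<2t}$. For analytic functions this agrees with the earlier
definition.

A random variable $X$ is \emph{of type} $v'$ if
$\mathbb P(|X|>s)\le C\exp(-c\min\{s,s^2\}/v')$ for all $s>0$. If $a$ is a random
function and each $a(z)$ is of type $v'$, then Fubini's theorem and Markov's
inequality give, with probability at least $1-\delta/8$,
\begin{equation}\label{expint}
\int\exp\big(c\min\{|a|,|a|^2\}/v'\big)\,d\mu\le C/\delta .
\end{equation}

\subsection{A deterministic inequality}
The first lemma adapts the usual argument for penalized least squares \cite{NW,BLT}
to sorted weights on singular values.

\begin{lemm}\label{det}
Let $J=\sum_j\lambda_j\sigma_j$ with any weights $\lambda_1\ge\dots\ge\lambda_t\ge0$.
Suppose that $\rank M\le p$, that $S\succeq\alpha I$ with $\alpha>0$, and that
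$Z=Z_1+Z_2$ with $\sigma_j(Z_1)\le\lambda_j$ for all $j$. Then the minimizer $\Delta$
of $\frac12\langle\Delta S,\Delta\rangle-\langle Z,\Delta\rangle+J(M+\Delta)$ satisfies
\[
\alpha\|\Delta\|_F\le3\Big(\sum_{j\le p}\lambda_j^2\Big)^{1/2}+\|Z_2\|_F,
\qquad \|Z-\Delta S\|\le\lambda_1 .
\]
\end{lemm}

\subsection{The singular values of a random Toeplitz matrix}
A bound on the operator norm of the noise would only give a factor $\log t$. To obtain
$\log(et/p)$, we bound all the singular values.

\begin{lemm}\label{toep}
Let $a$ be a bounded function on $|z|=\rho$ or $|z|=1$. For $2\le r\le\infty$,
\begin{equation}\label{schatten}
\|\sT(a)\|_{S_r}\le e^2(2t)^{1/r}\|a\|_r .
\end{equation}
If $a$ is random and each $a(z)$ is of type $v$, then with probability at least
$1-\delta/8$,
\[
\sigma_j(\sT(a))\le C(\eps_j+\eps_j^2)\qquad\text{for all } 1\le j\le t.
\]
\end{lemm}

\subsection{The error of the empirical cepstrum}
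Let $d=\cC[\hat g-\log f]$, so that $\hat\psi=\psi e^d$. In the next lemma, $d_1$ is
the noise at frequencies where $f$ is locally flat, $d_2$ is the noise at the remaining
frequencies, and $d_3$ is the bias.

\begin{lemm}\label{ceps}
We have $d=d_1+d_2+d_3$, where the $d_i$ are power series with real coefficients and
the following properties on the circle $|z|=\rho$. Each $d_1(z)$ is of type $v$, each
$d_2(z)$ is of type $\kappa v$, and $|\re d_3|\le\log\kappa$. With probability at least
$1-\delta/2$,
\begin{gather}
\|d_2+d_3\|_\infty+\sqrt t\,\|d_2+d_3\|_2\le C\beta,\label{rem1}\\
t\,\|d_2+d_3\|_2^2\le Cpv\ell^3\big(\ell+\kappa^2v\log^2(e/\delta)\big).\label{rem2}
\end{gather}
\end{lemm}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

\subsubsection{Reduction to denoising}
Let $E=\sN(e^d)$ and $F=\sH(e^d)$, so that $E^{-1}=\sN(e^{-d})$. From
$\sT(\hat\psi)=\sT(\psi)\sT(e^d)$ and \eqref{ident}, we get $\hN=\cN E$ and
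$\sH(\hat\psi)=\OK\,\hN+\cN F$. Hence
\[
Y=M+Z,\qquad M=\hN^{-1}\OK\,\hN,\qquad Z=E^{-1}F .
\]
The matrix $\Delta=\hN^{-1}(\hat L-\OK)\hN$ is the minimizer in Lemma \ref{det} with
$S=I$, and $\cE=E\Delta E^{-1}$.

\subsubsection{An exceptional set}
We work on the circle $|z|=\rho$ and on the event of Lemma \ref{ceps}. For (i), set
\[
u=|d_1|+|d_2|,\qquad q=\kappa,\qquad R=\kappa .
\]
For (ii) and (iii), set $u=|d_1|$ and $q=1$, and let $R$ be a large absolute constant.
In each case $u(z)$ is of type $qv$ and $|e^{\pm d}|\le Re^u$. For (ii) and (iii), this
last bound follows from \eqref{rem1} and $\beta\le1$. Define
\[
\Omega=\{z:u(z)>1\},\qquad \eta^2=t\|d_2+d_3\|_2^2+t\int_\Omega e^{8u}\,d\mu .
\]
The hypotheses make $qv$ smaller than any prescribed absolute constant. So on $\Omega$
we have $8u\le cu/(qv)-c/(2qv)$, with $c$ the constant of \eqref{expint}. With
probability at least $1-\delta/8$, it follows that
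\[
t\int_\Omega e^{8u}d\mu\le C\,\frac t\delta\,e^{-c/(2qv)} .
\]
In case (i), the hypothesis ensures that $t/(p\delta)\le e^{c/(4qv)}$, so the right
hand side is at most $Cpe^{-c/(4qv)}\le C\kappa pv$. In the other cases it ensures that
$t/\delta\le e^{c/(4v)}$, so the right hand side is at most $Cv$. In case (i) we also
have $\kappa v\log(e/\delta)\le1$. Using \eqref{rem2} and \eqref{rem1} respectively,
together with $\ell^3\le C\kappa$, we obtain
\begin{equation}\label{eta}
\eta\le C\kappa\sqrt p\,\eps_p\ \text{ in case (i)},\qquad
\eta\le C(\beta+\sqrt v)\ \text{ in cases (ii) and (iii)}.
\end{equation}

\subsubsection{Splitting the noise}
Call a matrix $X$ \emph{bounded} if $\|X\|\le C$, and \emph{small} if
$\|X\|_{S_r}\le CR\eta^{2/r}$ for all $2\le r\le8$. Consider a product of at most four
matrices, each bounded or small, of which $m\ge1$ are small. H\"older's inequality,
with exponent $2m$ on the small factors, bounds its Frobenius norm by $CR^m\eta$.

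Write $e^{\pm d}=1+a^\pm+b^\pm$ with $a^\pm=(e^{\pm d_1}-1)\mathbf 1_{\Omega^c}$. Then
$|a^\pm|\le2\min\{1,|d_1|\}$, and
\[
|b^\pm|\le eR\min\{2,|d_2+d_3|\}\ \text{ off }\Omega,\qquad
|b^\pm|\le2Re^u\ \text{ on }\Omega .
\]
Thus $t\|b^\pm\|_r^r\le(CR)^r\eta^2$ for $2\le r\le8$. By \eqref{schatten},
$\sT(a^\pm)$ is bounded and $\sT(b^\pm)$ is small. These matrices are real, since
$\Omega$ is invariant under conjugation. Taking blocks, we get
\[
E=E_1+E_2,\qquad E^{-1}=E_1'+E_2',\qquad F=F_1+F_2,
\]
where the first terms are bounded and the second terms are small.

The matrix $F_1$ is a block of $\sT(a^+)$, and $a^+(z)$ is of type $v$. By Lemma
\ref{toep}, with probability at least $1-\delta/8$, the matrices $Z_1=E_1'F_1$ and
$Z_2=Z-Z_1$ satisfy
\begin{equation}\label{Z}
\sigma_j(Z_1)\le C\min\{1,\eps_j\}\quad(1\le j\le t),\qquad \|Z_2\|_F\le CR^2\eta .
\end{equation}
The total failure probability is less than $\delta$. No constant so far depends on
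$C_0$, so we may fix $C_0$ large enough that $\sigma_j(Z_1)\le\lambda_j$.

\subsubsection{End of the proof}
Since $p!\ge(p/e)^p$, we have $\sum_{j\le p}\eps_j^2\le2p\eps_p^2$. Lemma \ref{det}
gives $\|Z-\Delta\|\le\lambda_1\le C_0$ and
\[
\|\Delta\|_F\le C\sqrt p\,\eps_p+CR^2\eta,\qquad \|\Delta\|\le C\eps_1+CR^2\eta .
\]
Next,
\[
\cE-E_1\Delta E_1'=E_2\Delta E_1'+E_1\Delta E_2'+E_2\Delta E_2'.
\]
Substitute $\Delta=(E_1'+E_2')(F_1+F_2)-(Z-\Delta)$ on the right. Every resulting term
is a product of at most four bounded or small matrices, at least one of which is small.
Therefore
\[
\|\cE\|_F\le C\sqrt p\,\eps_p+CR^4\eta,\qquad \|\cE\|\le C\eps_1+CR^4\eta .
\]
With \eqref{eta} and \eqref{cond}, this proves (i) and (ii).

In case (iii), $\eta\le C\eps_1$. Then \eqref{Z} gives $\|Z\|\le\lambda_1$ if $C_0$ was
chosen large enough, and also $\|E^{\pm1}\|\le C$. By Weyl's inequality $\hat p\le r$,
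with equality if $\sigma_r(M)>2\lambda_1$. Since $M=E^{-1}(\cN^{-1}\OK\,\cN)E$, this
proves (iii). \qed

\subsection{Proof of Theorem \ref{lower}}
Let $P_f$ be the law of $n$ observations with spectral density $f$. If $f\ge1/2$, apply
the inequality $s-\log(1+s)\le s^2$, valid for $s\ge-1/2$, to the eigenvalues $1+s$ of
the covariance matrix. This gives
\begin{equation}\label{KL}
\mathrm{KL}(P_f\|P_1)\le\frac n2\sum_{|k|<n}|(f-1)_k|^2\le\frac n2\|f-1\|_2^2,
\end{equation}
where $(f-1)_k$ is the $k$-th Fourier coefficient.

We use the following case of \cite[Theorem 2.5]{Tsy}. Suppose that $m\ge2$, that the
parameters of laws $Q_0,\dots,Q_m$ are pairwise at distance at least $2s$, and that
$\mathrm{KL}(Q_i\|Q_0)\le(\log m)/100$ for all $i$. Then every estimator has error at
least $s$ with probability at least $1/3$ under some $Q_i$.

\subsubsection{Sparse spectral peaks}
We transfer the usual packing of sparse vectors to the frequency domain. Let
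$(r,k)=(1,1)$ if $p\in\{2,3\}$, and $(r,k)=(2,\lfloor p/4\rfloor)$ otherwise. For
integers $0\le j\le t/2$, let $\theta_j=2\pi j/t$ and
\[
h_j(z)=\frac1t\sum_{i\ge1}\Big(\frac it\Big)^{r-1}\rho^i\cos(i\theta_j)z^i
=\frac1{2t^r}\sum_\pm\frac{\rho e^{\pm\ii\theta_j}z}{(1-\rho e^{\pm\ii\theta_j}z)^r}.
\]
We have $|1-\rho e^{\ii s}|\ge c(1/t+|s|)$ for $|s|\le\pi$. So on the unit circle,
$|h_j|\le C$ if $r=1$, and $\sum_j|h_j|\le C$ if $r=2$.

For a real vector $u$, put $h_u=\sum_ju_jh_j$. By orthogonality, the sum of
$(\sum_ju_j\cos i\theta_j)^2$ over any $t$ consecutive integers $i$ lies between
$t|u|^2/2$ and $t|u|^2$. Each coefficient of $h_u$ with index in $[t/2,3t/2)$ appears
at least $t/2$ times in $\sH(h_u)$. Hence
\begin{equation}\label{hu}
\|\sN(h_u)\|_F^2\le t\|h_u\|_2^2\le C|u|^2,\qquad \|\sH(h_u)\|_F^2\ge c|u|^2,
\end{equation}
where $\|h_u\|_2$ is taken on the unit circle.

Let $u$ have entries in $\{-1,0,1\}$, at most $k$ of them nonzero. Take $\sigma_e=1$
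and $\psi_u=1+\gamma h_u$. This is a rational function of degree at most $2rk\le p$,
and $|\psi_u-1|\le C\gamma$ on the closed disc. For $\gamma\le c$ it defines a model in
$\cP(p,2)$. Let $L_u$ be its matrix $\OK$. By \eqref{ident}, $\|L_u\|\le C\gamma$ and
\[
(L_u-L_{u'})\,\sN(\psi_u)=\gamma\big(\sH(h_{u-u'})-L_{u'}\sN(h_{u-u'})\big).
\]
For $\gamma\le c$, \eqref{hu} and \eqref{KL} therefore give
\[
\|L_u-L_{u'}\|_F\ge c\gamma|u-u'|,\qquad
\mathrm{KL}(P_{|\psi_u|^2}\|P_1)\le C\gamma^2kn/t .
\]

Choose $k$ disjoint blocks of $b=\lfloor(\lfloor t/2\rfloor+1)/k\rfloor\ge1$ indices,
and consider vectors with exactly one entry $\pm1$ in each block and zeros elsewhere.
These are words of length $k$ over $2b$ letters. The Gilbert--Varshamov bound provides
$m\ge2$ of them with pairwise $|u-u'|^2\ge k/4$ and
$\log m\ge ck\log(2b)\ge c'k\log(et/k)$. Add $u=0$ as the reference law, and take
$\gamma^2=c\min\{1,v\log(et/k)\}$ with $c$ small. Since $p/7\le k\le p$, the quoted
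theorem proves \eqref{lowF}.

In the family built for $p=2$, all differences $L_u-L_{u'}$ have rank at most four.
This family lies in $\cP(p,2)$ for every $p\ge2$, and it gives the operator norm lower
bound $c\min\{1,\sqrt{v\log(et)}\}$. This proves \eqref{lowop} when $p$ is less than
any fixed $p_0$. It remains to prove the lower bound $c\min\{1,pv\}$ for $p\ge p_0$.

\subsubsection{A nearly invisible perturbation}
We construct a density whose first $n$ covariances are almost those of white noise, but
whose cepstrum is not. Let $a=\gamma\min\{p/n,1/t\}$, where $\gamma$ is now a small
absolute constant. By the Fej\'er--Riesz theorem there is a real polynomial $\phi$ of
degree $p$, with no zero in the closed disc, such that
\[
|\phi(z)|^2=1+(|1-z|/a)^{2p}\qquad(|z|=1).
\]
Let $h=1/\phi$, a filter of Butterworth type. On the unit circle put
\[
f=1+\tfrac13\re h=\frac{|\phi|^2+\frac13\re\phi}{|\phi|^2}\in[2/3,4/3].
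\]
Applying Fej\'er--Riesz to the numerator shows that $f$ is the spectral density of a
model in $\cP(p,2)$.

By the maximum principle, $|h(z)|\le(a/|1-z|)^p$ in the disc. On the circle $|z|=1-2a$
this is at most $2^{2-p}a^2|1-z|^{-2}$, and the mean of $|1-z|^{-2}$ there is
$1/(4a(1-a))$. By Cauchy's formula, the Taylor coefficients of $h$ satisfy
\begin{equation}\label{hk}
|h_k|\le2a\,2^{-p}e^{4ak}\le2a\,2^{-p/2}\qquad(0\le k<n).
\end{equation}
By \eqref{KL}, $\mathrm{KL}(P_f\|P_1)\le Cn^2a^22^{-p}\le C\gamma^2$.

Write $\log f=\frac13\re h-G$, where $c(\re h)^2\le G\le|h|^2$. The coefficients of $h$
are real, so $\|\re h\|_2^2\ge\frac12\|h\|_2^2$. At $z=e^{\ii\omega}$ with
$|\omega|\le\pi$, we have $|h|^2\le\min\{1,C(a/\omega)^4\}$, and $|h|^2\ge\frac12$ if
$|\omega|\le a$. Therefore
\[
ca\le\int G\,d\mu\le Ca,\qquad \int G\,(1-\cos k\omega)\,d\mu\le Ck^2a^3 .
\]
Recall that $ta\le\gamma$. For $\gamma$ small and $p_0$ large, these bounds and
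\eqref{hk} show that the coefficients of $\log\psi=\cC[\log f]$ with indices
$1,\dots,2t-1$ all lie in $[-Ca,-ca]$. Thus $D=\sT(\log\psi)$ satisfies $\|D\|\le Cta$,
and its lower left block has norm at least $cta$. Since $\sT(\psi)=e^D$,
\[
\sqrt2\,\|\OK\|\ge\|\sH(\psi)\|\ge cta-C(ta)^2\ge cta/2 .
\]
For white noise, $\OK=0$. By Pinsker's inequality, $P_f$ and $P_1$ are within total
variation distance $1/3$ when $\gamma$ is small. Under one of the two laws, any
estimator therefore has error at least $c\min\{1,pv\}$ with probability at least
$1/3$. \qed

\subsection{Proof of Theorem \ref{thLS}}\label{pfLS}
Let $\Sigma$ and $\Gamma$ be the covariance matrices of $\mathbf x_0$ and of
$(\mathbf x_0,\mathbf x_t)$, and let $L_t=\Cov(\mathbf x_t,\mathbf x_0)\Sigma^{-1}$.
Since $L_t\Sigma L_t^\top\preceq\Sigma$, we have $\|L_t\|\le\sqrt\kappa$. By
\eqref{pred}, $\rank L_t\le p$ and
$(L_t-\OK)\mathbf x_0=\E[\mathcal O\bar A^ts_0\mid\mathbf x_0]$. Hence
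\[
f_{\min}\|L_t-\OK\|_F^2\le\E|\mathcal O\bar A^ts_0|^2,
\]
and it remains to bound $\hat L_{LS}-L_t$.

The hypothesis gives $n\ge4t$. Let $N\hat\Gamma$ be the sum of the outer products of
the $N$ observed windows of length $2t$. Extend the data by zeros and sum over all
windows. This gives
\[
N\hat\Gamma=\sT(a)-R_1-R_2,\qquad
a(e^{\ii\omega})=\sum_{|i-j|<2t}x_ix_j\cos((i-j)\omega),
\]
where $R_1$ and $R_2$ collect the windows overlapping the two ends of the sample. We
have $0\preceq R_1\preceq\sT(a^{(1)})$, where
$a^{(1)}(z)=|\sum_{k=0}^{2t-2}x_kz^k|^2$ on $|z|=1$. The same holds for $R_2$, with a
function $a^{(2)}$ built from the last $2t-1$ observations. In particular,
$\|\E R_i\|\le2tf_{\max}$.

Each $a^{(i)}(z)/(nf_{\max})$ is a sum of two squared Gaussian variables with mean at
most $2v$, so it is of type $v$. The matrix of the quadratic form $a(z)$ has operator
norm at most $4t$ and squared Frobenius norm at most $4tn$. For a standard Gaussian
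vector $\zeta$, the Hanson--Wright inequality \cite{RV} reads
\[
\mathbb P\big(|\zeta^\top Q\zeta-\operatorname{tr}Q|>s\big)
\le2\exp\big(-c\min\{s^2/\|Q\|_F^2,\ s/\|Q\|\}\big).
\]
So $(a(z)-\E a(z))/(nf_{\max})$ is also of type $v$. Apply Lemma \ref{toep} to these
three functions, and combine the bounds by Weyl's inequality, using
$\eps_{\lceil j/3\rceil}\le C\eps_j$. With probability at least $1-\delta$,
\[
\sigma_j(\hat\Gamma-\Gamma)\le Cf_{\max}\eps_j\qquad(1\le j\le t).
\]

On this event, $S=X_{past}X_{past}^\top/N\succeq(f_{\min}/2)I$. The matrix
\[
Z=\frac1N(X_{future}-L_tX_{past})X_{past}^\top
=[-L_t,\ I]\,(\hat\Gamma-\Gamma)\,[I,\ 0]^\top
\]
satisfies $\sigma_j(Z)\le C\sqrt\kappa f_{\max}\eps_j$. Let $Z_2$ be the sum of its $p$
leading singular components and $Z_1=Z-Z_2$. Then $\|Z_1\|\le\lambda/N$ for $C_1$ large,
and $\|Z_2\|_F\le C\sqrt{\kappa p}\,f_{\max}\eps_p$. Lemma \ref{det}, with $M=L_t$ and
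all weights equal to $\lambda/N$, gives
$\|\hat L_{LS}-L_t\|_F\le C\kappa^{3/2}\sqrt p\,\eps_p$. \qed

\section{Conclusion}

We have determined the minimax error for $\OK$ as a function of the order, the horizon
and the sample size. The truncation bias of least squares can be avoided, whereas the
factor $\log(et/p)$ and the operator norm term $pt/n$ cannot. The results concern
scalar stationary Gaussian processes, and the lower bounds assume $p\ge2$. We have not
computed the absolute constants or optimized the powers of $\kappa$ and $\log\kappa$.
The vector valued case would need another argument, since the formula
$\psi=\exp\cC[\log f]$ relies on commutativity.

\section{Appendix: Technical intermediate results}

\subsection{Proof of Lemma \ref{det}}
By optimality, $G=Z-\Delta S$ is a subgradient of $J$ at $M+\Delta$. Thus
$\langle G,X\rangle\le J(X)\le\lambda_1\|X\|_*$ for all $X$, which gives
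$\|G\|\le\lambda_1$. The subgradient inequality and von Neumann's trace inequality give
\[
\alpha\|\Delta\|_F^2\le\langle Z,\Delta\rangle+J(M)-J(M+\Delta)
\le\|Z_2\|_F\|\Delta\|_F+J(\Delta)+J(M)-J(M+\Delta).
\]
Let $\Lambda^2=\sum_{j\le p}\lambda_j^2$. For the indices $j\le p$, use Mirsky's
inequality $\sum_j(\sigma_j(M)-\sigma_j(M+\Delta))^2\le\|\Delta\|_F^2$. For $j>p$, use
$\sigma_j(M+\Delta)\ge\sigma_{j+p}(\Delta)$ and $\lambda_j\ge\lambda_{j+p}$, where terms
of index above $t$ are zero. We obtain
\[
J(M)-J(M+\Delta)\le\Lambda\|\Delta\|_F-\sum_{j>2p}\lambda_j\sigma_j(\Delta).
\]
Since $\sum_{j\le2p}\lambda_j\sigma_j(\Delta)\le\sqrt2\,\Lambda\|\Delta\|_F$, the lemma
follows. \qed

\subsection{Proof of Lemma \ref{toep}}
On the unit circle, \eqref{schatten} holds without the factor $e^2$ and is due to Avram
\cite{Avram}. We include the argument. Regard the right singular vectors of $\sT(a)$ as
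orthonormal polynomials $P_j$ of degree less than $2t$. Since $\sT(a)$ is a compression
of multiplication by $a$, we have $\sigma_j^2\le\int|a|^2|P_j|^2d\mu$. This settles
$r=\infty$. For finite $r$, Jensen's inequality gives
$\sigma_j^r\le\int|a|^r|P_j|^2d\mu$, and we sum using $\sum_j|P_j|^2=2t$. On the circle
$|z|=\rho$, we have $\sT(a)=D^{-1}\sT(a(\rho\,\cdot))D$ with
$D=\operatorname{diag}(\rho^i)_{0\le i<2t}$, and $\|D\|\,\|D^{-1}\|\le e^2$.

For the second assertion, put $X=\min\{|a|,|a|^2\}/v$. Then $|a|\le\sqrt{vX}+vX$, and
$X^s\le(s/c)^se^{cX}$ for $s>0$. On the event \eqref{expint}, it follows that
$\|a\|_r\le C(\sqrt{vr}+vr)\delta^{-1/r}$ for all $r\ge2$. Hence
\[
\sigma_j(\sT(a))\le j^{-1/r}\|\sT(a)\|_{S_r}
\le C\Big(\frac{2t}{j\delta}\Big)^{1/r}(\sqrt{vr}+vr).
\]
Take $r=2\log(et/(j\delta))$. \qed

\subsection{Proof of Lemma \ref{ceps}}

\subsubsection{First step: localization in frequency}
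Let $g=\log f$. The function $f$ is a ratio of polynomials of degree at most $p$ in
$\cos\omega$. Unless it is constant, it takes each value at most $p$ times on
$[0,\pi]$. The range of $g$ has length at most $\log\kappa$, so
\begin{equation}\label{TV}
\int_0^\pi|g'(\omega)|\,d\omega\le p\log\kappa .
\end{equation}
This bound takes the place of a stability margin.

Let $V_j(\omega)=\sum_kw_k\cos((k+\frac12)\omega_j)e^{\ii k\omega}$. The reflection
$k\mapsto n-1-k$ preserves $w_k$ and changes the sign of $\cos((2k+1)\omega_j)$. Hence
\[
\int|V_j|^2d\mu=\tfrac12\sum_kw_k^2=1,\qquad
\tau_j^2:=\E y_j^2=\int f|V_j|^2d\mu\in[f_{\min},f_{\max}].
\]
The integrands are even, so we integrate over $[0,\pi]$.

Cauchy's estimates give the standard bound $\sup|w^{(m)}|\le C^m(m!)^2$. Integrating by
parts and optimizing over $m$, we see that the Fourier transform of $w$ is at most
$Ce^{-c\sqrt{|\xi|}}$ in modulus. The normalizing factor in $w_k$ is at most
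$C/\sqrt n$. Poisson summation then gives
$|\sum_kw_ke^{\ii k\theta}|\le C\sqrt n\,e^{-c\sqrt{n|\theta|}}$ for $|\theta|\le\pi$.
For $\omega\in[0,\pi]$, the distance from $\omega+\omega_j$ to $2\pi\mathbb Z$ is at
least $|\omega-\omega_j|$. So, for a small absolute constant $c_0$, the functions
$\chi_j(\omega)=\exp(-c_0\sqrt{n|\omega-\omega_j|})$ satisfy
\begin{equation}\label{chi}
|V_j|^2\le Cn\chi_j^3,\qquad \sum_j\chi_j\le C,\qquad n\int\chi_j\,d\mu\le C .
\end{equation}

Let $U_j=\{\omega\in[0,\pi]:|\omega-\omega_j|\le C_2\ell^2/n\}$. For a large absolute
constant $C_2$, we have $I_j\subset U_j$ and
\begin{equation}\label{off}
\kappa|V_j|^2\le n\chi_j^2\ \text{ off }U_j,\qquad \int_{U_j}|V_j|^2d\mu\ge\tfrac12 .
\end{equation}
Put $o_j=\int_{U_j}|g'|\,d\omega$ and $\cB=\{j:o_j>1\}$. Each point belongs to at most
$C\ell^2$ of the sets $U_j$. By \eqref{TV},
\begin{equation}\label{bad}
\#\cB\le\sum_jo_j\le Cp\ell^3 .
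\end{equation}

\subsubsection{Second step: the bias}
Let $b(\omega)=\log\tau_j^2-g(\omega)$ for $\omega\in I_j$. We claim that
\begin{equation}\label{bias}
\|b\|_\infty\le\log\kappa,\qquad \|b\|_1\le Cp\ell^3/n .
\end{equation}
The first bound is immediate. For the second, let $\tilde f_j$ be $f$ clipped to the
interval $f(U_j)$, and let $\tilde\tau_j^2=\int\tilde f_j|V_j|^2d\mu$. This number lies
in $f(U_j)$, so $|\log\tilde\tau_j^2-g|\le o_j$ on $I_j$. The difference
$f-\tilde f_j$ vanishes on $U_j$. Elsewhere, its modulus is at most
$|f-f(\omega_j)|\le f_{\max}|g-g(\omega_j)|$. By \eqref{off},
\[
|\log\tau_j^2-\log\tilde\tau_j^2|\le\frac{|\tau_j^2-\tilde\tau_j^2|}{f_{\min}}
\le n\int|g-g(\omega_j)|\,\chi_j^2\,d\mu\le C\int_0^\pi|g'|\chi_j\,d\omega .
\]
The last step uses \eqref{chi} and the inequality
$|g(\omega)-g(\omega_j)|\chi_j(\omega)\le\int_0^\pi|g'|\chi_j$, which holds because
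$\chi_j$ decreases away from $\omega_j$. Summing over $j$ and using \eqref{TV},
\eqref{chi} and \eqref{bad} proves \eqref{bias}.

\subsubsection{Third step: decoupling}
Let $\zeta_j=y_j/\tau_j$, a standard Gaussian variable. If $j\notin\cB$, then
\eqref{off} gives $f/\tau_j^2\le2e$ on $U_j$, while $f/\tau_j^2\le\kappa$ everywhere.
By \eqref{chi} and \eqref{off}, $f|V_j|^2/\tau_j^2\le Cn\chi_j^2$ on all of $[0,\pi]$.
For real numbers $\alpha_j$, the Cauchy--Schwarz inequality and \eqref{chi} now give
\[
\operatorname{Var}\Big(\sum_{j\notin\cB}\alpha_j\zeta_j\Big)
\le Cn\int\Big(\sum_j|\alpha_j|\chi_j\Big)^2d\mu
\le Cn\int\sum_j\alpha_j^2\chi_j\,d\mu\le C|\alpha|^2 .
\]
For $j\in\cB$ we have $f|V_j|^2/\tau_j^2\le C\kappa n\chi_j^2$, and the same computation
applies with an extra factor $\kappa$. So the covariance matrices of
$(\zeta_j)_{j\notin\cB}$ and $(\zeta_j)_{j\in\cB}$ are at most $qI$, with $q=C$ and
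$q=C\kappa$ respectively.

We use the following case of \cite[Theorem 1(i)]{CDP}. If jointly Gaussian standard
variables $\zeta_j$ have covariance matrix at most $qI$, then for nonnegative measurable
functions $F_j$,
\[
\E\prod_jF_j(\zeta_j)\le\prod_j\big(\E F_j(\zeta_j)^q\big)^{1/q}.
\]
Let $\xi_j=\log\zeta_j^2-\E\log\zeta_j^2$. These variables are centred and identically
distributed, and $\E e^{|\xi_j|/3}<\infty$. Hence $\E e^{s\xi_j}\le e^{Cs^2}$ for
$|s|\le1/4$. For either family of indices, with its own $q$, we conclude that
\begin{equation}\label{mgf}
\E\exp\Big(\sum_j\alpha_j\xi_j\Big)\le\exp(Cq|\alpha|^2)
\qquad\text{if }\max_j|\alpha_j|\le\frac1{4q}.
\end{equation}
Applying this to $\pm\alpha/(4q|\alpha|)$ also gives, for every $\alpha$ and $r\ge2$,
\begin{equation}\label{mom}
\Big(\E\Big|\sum_j\alpha_j\xi_j\Big|^r\Big)^{1/r}\le Cqr|\alpha| .
\end{equation}

\subsubsection{Fourth step: the decomposition}
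Since $\sum_{k\ge1}\rho^k\le t$, every bounded real function $\varphi$ on $[0,\pi]$
satisfies, on the circle $|z|=\rho$,
\begin{equation}\label{Cb}
\|\cC[\varphi]\|_\infty\le t\|\varphi\|_1,\qquad
\|\cC[\varphi]\|_2^2\le\min\{\|\varphi\|_2^2,\ t\|\varphi\|_1^2\},\qquad
|\re\cC[\varphi]|\le\|\varphi\|_\infty .
\end{equation}
The last bound holds because $2\re\cC[\varphi]$ is the Poisson integral of the even
extension of $\varphi$, minus its mean.

Let $k_j=\cC[\mathbf 1_{I_j}]$. Then $|k_j(z)|\le v$ and $\|k_j\|_2^2\le t/n^2$. By the
Cauchy--Schwarz inequality on each $I_j$,
\[
\sum_j|k_j(z)|^2\le\frac1n\int\Big|\sum_{m\ge1}z^m\cos m\omega\Big|^2d\mu(\omega)\le v .
\]
Up to an additive constant, $\hat g-g=b+\sum_j\xi_j\mathbf 1_{I_j}$. So $d=d_1+d_2+d_3$
with
\[
d_1=\sum_{j\notin\cB}\xi_jk_j,\qquad d_2=\sum_{j\in\cB}\xi_jk_j,\qquad d_3=\cC[b].
\]
Apply \eqref{mgf} and Chernoff's bound to the real and imaginary parts. This shows that
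$d_1(z)$ is of type $v$ and $d_2(z)$ is of type $\kappa v$. The bound on $\re d_3$
follows from \eqref{bias} and \eqref{Cb}.

If $\cB$ is not empty, Jensen's inequality gives
$\E\exp\big(\sum_{j\in\cB}|\xi_j|/(3\,\#\cB)\big)\le C$. So, by \eqref{bad}, with
probability at least $1-\delta/4$,
\[
\sum_{j\in\cB}|\xi_j|\le Cp\ell^3\log(e/\delta).
\]
Together with \eqref{bias}, this bounds the $L^1$ norm of
$b+\sum_{j\in\cB}\xi_j\mathbf 1_{I_j}$ by $C\beta/t$. Then \eqref{Cb} gives
\eqref{rem1}.

Finally, $t\|d_3\|_2^2\le t\|b\|_\infty\|b\|_1\le Cpv\ell^4$. By Minkowski's inequality
and \eqref{mom},
\[
\big(\E\|d_2\|_2^r\big)^{2/r}\le C\kappa^2r^2\sum_{j\in\cB}\|k_j\|_2^2
\le C\kappa^2r^2p\ell^3\,t/n^2 .
\]
Markov's inequality with $r=2\log(4/\delta)$ gives \eqref{rem2} with probability at
least $1-\delta/4$. \qed

\end{document}
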